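# A Short Primal Proof of Exact Recovery for Dictionary-Based Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rambhatla, Li, Ren and Haupt showed that a convex program separates a low-rank matrix from a component that is entry-wise or column-wise sparse in a known dictionary. We give a short, self-contained proof of both theorems, with the same constants and without a dual certificate. The proof splits a feasible perturbation into its least-squares fit on the true support and a residual. The fit accounts for the upper limit on the regularization parameter, and the residual for the lower limit. We also settle the endpoints of the parameter interval. Every degenerate case that we exclude comes with a counterexample.

**Index Terms:** Low-rank, Robust PCA, dictionary sparsity, convex demixing, null space property.

## I. Introduction

Many datasets are low-rank except for a contribution from a few known signatures. A standard model for such data is

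$$M=L+DS, \tag{1}$$

where $L\in\mathbb R^{n\times m}$ has rank $r$, the dictionary $D\in\mathbb R^{n\times d}$ is known, and $S\in\mathbb R^{d\times m}$ is sparse. The dictionary is *thin* if $d\le n$ and *fat* otherwise. When $S$ has at most $s_e$ non-zero entries, one solves

$$\min_{L_0,S_0}\ \|L_0\|_*+\lambda_e\|S_0\|_1\quad\text{s.t.}\quad M=L_0+DS_0. \tag{E}$$

When $S$ has $s_c$ non-zero columns, one solves

$$\min_{L_0,S_0}\ \|L_0\|_*+\lambda_c\|S_0\|_{1,2}\quad\text{s.t.}\quad M=L_0+DS_0. \tag{C}$$

The main results of Rambhatla, Li, Ren and Haupt [1, Theorems 1 and 3] give explicit intervals of $\lambda_e$ and $\lambda_c$ on which these programs succeed. In this work, we derive both intervals from one inequality.

### A. Background

For $D=I$, the two programs are Robust PCA [4]–[6] and Outlier Pursuit [7]. Fat dictionaries with orthonormal rows were treated by Mardani, Mateos and Giannakis [3], whose method was extended in [2] and [1]. More recently, Chen and Wang [8] analyzed (E) under different incoherence conditions. All of these recovery proofs construct dual certificates.

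To our knowledge, the argument of [1], sketched for the entry-wise case in [2], is the only earlier proof of the two theorems. It derives four conditions on a certificate and writes two of them as a Kronecker-structured linear system. It then takes the least-norm solution and checks the other two conditions. The longest step bounds the $\ell_\infty\to\ell_\infty$ norm of a product involving an inverse Gram matrix. The construction is carried out once for each sparsity model, using nine lemmata in all.

In sparse vector recovery, one can instead argue directly about feasible perturbations. Donoho and Elad [9] and Gribonval and Nielsen [10] showed that a null vector of an incoherent dictionary cannot concentrate on a small set, and our Lemma 4 adapts that argument. A related $\ell_1$ estimate gives identifiability in [6]; see [13], [14] for general primal criteria. Projection onto the span of the active atoms is also a familiar device [12]. It is the primal counterpart of the least-norm certificates of Fuchs [11] and of [3].

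### B. Our Contributions

**One argument for both models:** We split a perturbation by least squares. This reduces each theorem to one estimate on the residual, which follows in a few lines from the normal equations. No optimality lemma, Kronecker product or matrix inverse is needed.

**The same guarantees:** We obtain the intervals of [1] with unchanged constants, for thin and fat dictionaries. We do not need the normalization $\alpha_\ell\le(1-\mu)^{-2}$ used in the proof of [1, Lemma 8].

**Degenerate cases:** The theorems of [1] are stated for closed intervals, while their certificate conditions are strict inequalities. Read literally, the statements fail at two degenerate endpoints, and also when the frame bounds are imposed on too few vectors. We state the necessary corrections and justify each by an example.

Section II fixes the definitions, Section III states the theorems, and Section IV proves them. Section V contains the examples and Section VI concludes. The three lemmata are proved in the Appendix.

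*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise. The sum and the maximum of the Euclidean column norms are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $e_i$ for the standard basis vectors.

## II. Preliminaries

We recall the set-up of [1]. We assume $r\ge1$ and $DS\ne0$, so that all of its parameters are defined.

### A. Optimality of the Solution Pair

In the entry-wise case, the goal is to recover $(L,S)$. In the column-wise case, let $\mathcal I$ be the column support of $S$, and let $P_U$ project onto the column space of $L$. The goal is then a pair of the following kind.

**Definition D.1.** A feasible pair $(L_0,S_0)$ is in the *oracle model* if $P_UL_0=L$ and $DS_0$ agrees with $DS$ on the columns indexed by $\mathcal I$.

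### B. Conditions on the Dictionary

**Definition D.2.** The dictionary has the *generalized frame property* (GFP) on $\mathcal R\subseteq\mathbb R^d$, with bounds $0<\alpha_\ell\le\alpha_u$, if

$$\alpha_\ell\|x\|^2\le\|Dx\|^2\le\alpha_u\|x\|^2\qquad\text{for all }x\in\mathcal R.$$

### C. Relevant Subspaces

Let $L=U\Sigma V^\top$ be a compact singular value decomposition, so that $P_U=UU^\top$, and put $P_V=VV^\top$. Let $\mathcal L$ be the space of matrices $UX^\top+YV^\top$. Writing $\mathcal P$ for orthogonal projections, we have

$$\mathcal P_{\mathcal L^\perp}(Z)=(I-P_U)Z(I-P_V).$$

In the entry-wise case, $\mathcal S$ is the space of $d\times m$ matrices that vanish outside the support $\Omega$ of $S$. In the column-wise case, it is the space of those that vanish outside the columns in $\mathcal I$.

### D. Incoherence Measures and Parameters

With each maximum taken over non-zero denominators, define

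$$\mu=\max_{A\in\mathcal S}\frac{\|\mathcal P_{\mathcal L}(DA)\|_{\rm F}}{\|DA\|_{\rm F}},\qquad \beta_U=\max_x\frac{\|(I-P_U)Dx\|^2}{\|Dx\|^2},$$

$$\gamma_U=\max_i\frac{\|P_UDe_i\|^2}{\|De_i\|^2},\qquad \gamma_V=\max_j\|P_Ve_j\|^2,$$

$$\xi_e=\|D^\top UV^\top\|_\infty,\qquad \xi_c=\|D^\top UV^\top\|_{\infty,2}.$$

Note that $\gamma_V>0$. By the Cauchy–Schwarz inequality,

$$|(P_V)_{qj}|=|\langle P_Ve_q,P_Ve_j\rangle|\le\gamma_V\qquad\text{for all }q,j. \tag{2}$$

In statements that apply to both models, we drop the subscripts from $s$, $\lambda$ and $\xi$.

## III. Main Results

Both theorems assume $\mu<1$ and share the upper limit

$$\lambda^{\max}=\frac{\sqrt a-\mu\sqrt{r\alpha_u}}{\sqrt s},\qquad\text{where } a:=\alpha_\ell(1-\mu)^2. \tag{3}$$

### A. Exact Recovery for the Entry-wise Case

For a fat dictionary, let $k$ bound the number of non-zero entries in each column of $S$. Put $K=\min(s_e,d)$ in the thin case and $K=k$ in the fat case. For $s_e\le m$, the constant $c$ of [1] is

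$$c=\theta(K+s_e\gamma_V)+\alpha_us_e\gamma_V,\qquad\text{where }\theta:=\frac{\alpha_u-\alpha_\ell}{2}+\alpha_u\gamma_U.$$

The definition of the lower limit in [1] requires $C_e:=c/(a-c)$ to lie in $[0,1)$, which is equivalent to $2c<a$. That limit is

$$\lambda_e^{\min}=\frac{1+C_e}{1-C_e}\,\xi_e=\frac{\xi_e}{1-2c/a}. \tag{4}$$

**Theorem 1.** *Let $M=L+DS$, where $S$ has at most $s_e\le m$ non-zero entries. Suppose that $\mu<1$, that $0\le C_e<1$, and that $D$ has the GFP on*

- *all of $\mathbb R^d$, if $d\le n$;*
- *all $\max(k,2)$-sparse vectors, if $d>n$.*

*Then $(L,S)$ solves (E) for every $\lambda_e\in[\lambda_e^{\min},\lambda_e^{\max}]$. It is the only solution, except possibly when (i) $\mu=0$ and $\lambda_e=\lambda_e^{\max}$, or (ii) $d>n$ and $\lambda_e=0$.*

This is [1, Theorem 1]. That statement assumes $s_e\le(1-\mu)^2m/(2r)$, which implies $s_e\le m$. We do not need its further conditions on $\gamma_U$ and $n$. Writing $\max(k,2)$ for $k$ matters only when $k=1$, and the proof in [1] also applies the GFP to 2-sparse vectors. Section V shows that the theorem is false without this correction, or without either exception.

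### B. Exact Recovery for the Column-wise Case

Here the constants of [1] are

$$C_c=\frac{\alpha_u\beta_U\gamma_V}{a},\qquad \lambda_c^{\min}=\frac{\xi_c+\mu\sqrt{rs_c\alpha_u}\,C_c}{1-s_cC_c}. \tag{5}$$

The sparsity condition of [1] is $s_cC_c\le1$, and it must be strict for (5) to be defined.

**Theorem 2.** *Let $M=L+DS$, where $S$ has $s_c$ non-zero columns. Suppose that $\mu<1$, that $s_cC_c<1$, and that $D$ has the GFP on its row space. Let $\lambda_c\in[\lambda_c^{\min},\lambda_c^{\max}]$. Then (C) has a solution with*

$$L_0=L\quad\text{and}\quad DS_0=DS,$$

*which is therefore in the oracle model. Every solution has this form, except possibly when $\mu=0$ and $\lambda_c=\lambda_c^{\max}$.*

This is [1, Theorem 3]. The set $\mathcal R$ is left unspecified there, but the proof of [1, Lemma 10] applies the GFP to arbitrary columns, that is, on all of $\mathbb R^d$. Our hypothesis includes that case, in which $S_0=S$, and also allows $D$ to have a kernel. The GFP on sparse vectors alone does not suffice; see Section V.

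## IV. Proof of Main Results

### A. Splitting a Perturbation

In this subsection we assume that the GFP holds for every column of every matrix in $\mathcal S$. Let $N$ denote $\|\cdot\|_1$ or $\|\cdot\|_{1,2}$, according to the model. Every feasible pair has the form $(L+DH,\,S-H)$, and its excess cost is

$$\Delta(H):=\|L+DH\|_*+\lambda N(S-H)-\|L\|_*-\lambda N(S).$$

Define

$$\mathcal TH:=\mathcal P_{\mathcal L^\perp}(DH),\qquad g(H):=\lambda N(\mathcal P_{\mathcal S^\perp}H)-\lambda N(\mathcal P_{\mathcal S}H)+\langle UV^\top,DH\rangle,$$

$$\sigma:=\sqrt{\alpha_\ell(1-\mu^2)},\qquad b:=\lambda\sqrt s+\mu\sqrt{r\alpha_u}.$$

We start with three elementary bounds. The first is the usual subgradient estimate, as in [4], and the others correspond to [1, Lemmas 5 and 6].

**Lemma 3.** *For every $H\in\mathbb R^{d\times m}$ and $A\in\mathcal S$:*

*(a) $\Delta(H)\ge\|\mathcal TH\|_{\rm F}+g(H)$;*

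*(b) $\|\mathcal TA\|_{\rm F}\ge\sigma\|A\|_{\rm F}$;*

*(c) $g(H+A)\ge g(H)-b\|A\|_{\rm F}$.*

Given $H$, choose $A\in\mathcal S$ so that $\mathcal TA$ is the orthogonal projection of $\mathcal TH$ onto the subspace $\mathcal T(\mathcal S)$. The *residual* $B:=H-A$ satisfies the normal equations

$$\langle\mathcal TX,\mathcal TB\rangle=0\qquad\text{for all }X\in\mathcal S. \tag{6}$$

Since $\|\mathcal TH\|_{\rm F}\ge\|\mathcal TA\|_{\rm F}$, Lemma 3 gives

$$\boxed{\ \Delta(H)\ \ge\ (\sigma-b)\|A\|_{\rm F}+g(B).\ } \tag{7}$$

The first term accounts for the upper limit. We have $\sigma^2\ge a$, strictly if $\mu>0$, so (3) yields

$$\sigma-b\ \ge\ \sqrt a-b\ =\ \sqrt s\,(\lambda^{\max}-\lambda)\ \ge\ 0. \tag{8}$$

Thus $\sigma-b>0$ unless $\mu=0$ and $\lambda=\lambda^{\max}$. It remains to bound $g(B)$ using (6).

### B. Proof of Theorem 1

The normal equations prevent $B$ from concentrating on the support of $S$.

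**Lemma 4.** *Under the hypotheses of Theorem 1, (6) implies*

$$\sigma^2\|\mathcal P_{\mathcal S}B\|_1\le c_0\|B\|_1,\qquad\text{where }c_0:=\theta K+\alpha_us_e\gamma_V=c-\theta s_e\gamma_V.$$

By Hölder's inequality and Lemma 4,

$$g(B)\ \ge\ (\lambda_e-\xi_e)\|B\|_1-2\lambda_e\|\mathcal P_{\mathcal S}B\|_1\ \ge\ \eta_e\|B\|_1,$$

where, by (4),

$$\eta_e:=\lambda_e\Big(1-\frac{2c_0}{\sigma^2}\Big)-\xi_e\ \ge\ \lambda_e\Big(1-\frac{2c}{a}\Big)-\xi_e\ \ge\ 0. \tag{9}$$

Both terms of (7) are therefore non-negative, so $(L,S)$ is a solution. In the interior of the interval, $\sigma-b$ and $\eta_e$ are positive. Then $\Delta(H)=0$ forces $A=B=0$, which proves uniqueness.

**Endpoints:** We check that $\eta_e>0$ whenever $\lambda_e>0$. If $\xi_e=0$, the second inequality in (9) is strict. If $\xi_e>0$, then $\gamma_U>0$, so $c_0<c$ and the first is strict. Together with (8), this gives uniqueness for all admissible $\lambda_e>0$ outside case (i).

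The value $\lambda_e=0$ is admissible only if $\xi_e=0$, that is, $U^\top D=0$. Then $P_U(L+DH)=L$, so each singular value of $L+DH$ is at least the corresponding one of $L$. If $\Delta(H)=0$, they are all equal, and

$$\|L\|_{\rm F}^2=\|L+DH\|_{\rm F}^2=\|L\|_{\rm F}^2+\|DH\|_{\rm F}^2.$$

Hence $DH=0$, which gives $H=0$ in the thin case. ∎

### C. Proof of Theorem 2

Suppose first that $D$ is injective, so that the GFP holds on $\mathbb R^d$. Write $B_1=\mathcal P_{\mathcal S}B$ and $B_2=\mathcal P_{\mathcal S^\perp}B$.

**Lemma 5.** *In this setting, (6) implies $\sigma^2\|B_1\|_{\rm F}\le aC_c\sqrt{s_c}\,\|B_2\|_{1,2}$.*

Hölder's inequality gives $g(B_2)\ge(\lambda_c-\xi_c)\|B_2\|_{1,2}$. By Lemma 3(c) and Lemma 5,

$$g(B)\ \ge\ g(B_2)-b\|B_1\|_{\rm F}\ \ge\ \eta_c\|B_2\|_{1,2},$$

where, by $a\le\sigma^2$ and (5),

$$\eta_c:=\lambda_c-\xi_c-\frac{a}{\sigma^2}\,bC_c\sqrt{s_c}\ \ge\ (1-s_cC_c)(\lambda_c-\lambda_c^{\min})\ \ge\ 0. \tag{10}$$

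By (7), $(L,S)$ is a solution. When $\sigma-b$ and $\eta_c$ are positive, $\Delta(H)=0$ forces $A=B_2=0$. Lemma 5 then gives $B_1=0$, so the solution is unique.

**Endpoints:** Again $\eta_c>0$ whenever $\lambda_c>0$. If $\mu>0$, the first inequality in (10) is strict, because $a<\sigma^2$ and $C_c>0$ (note that $\beta_U=0$ would force $\mu=1$). If $\mu=0$, then $P_UD=0$, so $\lambda_c^{\min}=0$ and the second is strict. The value $\lambda_c=0$ requires $\xi_c=0$ and is handled exactly as in Section IV-B.

**Dictionaries with a kernel:** Let the columns of $Q$ be an orthonormal basis of the row space of $D$. Apply the injective case to $M=L+(DQ)(Q^\top S)$ with the same index set $\mathcal I$. This is allowed because the proof uses only that $\mathcal I$ contains the column support. The frame bounds and $\mu,\beta_U,\gamma_V,\xi_c$ are unchanged.

The maps $X\mapsto Q^\top X$ and $X'\mapsto QX'$ pass between the two programs. They preserve the product with the respective dictionary and do not increase $\|\cdot\|_{1,2}$. They therefore carry solutions to solutions, and the conclusion transfers to $D$. ∎

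## V. Examples for the Degenerate Cases

In each example, $u$ is a unit vector with $D^\top u=0$, and

$$L=uv^\top,\qquad v=\frac{(0,1,\dots,1)^\top}{\sqrt{m-1}},\qquad S=xe_1^\top,\qquad \|x\|=1.$$

Then $r=\beta_U=1$, $\mu=\gamma_U=\xi=\lambda^{\min}=0$, and $\gamma_V=1/(m-1)$. We take $m$ large, and also $n$ large in the second and third examples. The remaining numerical hypotheses of [1] then hold.

**The endpoint $\lambda^{\max}$ when $\mu=0$:** Let $D$ be a single unit column, with $x=1$ and $\alpha_\ell=\alpha_u=1$. In both models $\lambda^{\max}=1$. At this value, $(L,S)$ and $(M,0)$ both cost 2, and the latter is outside the oracle model.

**The endpoint $\lambda_e=0$ for fat $D$:** Let $n-1$ be a power of two. Let $D$ consist of two orthonormal bases of $u^\perp$ related by a normalized Hadamard matrix, and take $x=e_1$ and $k=2$. The frame bounds are $1\pm(n-1)^{-1/2}$, so $2c<a$. At $\lambda_e=0$, adding a kernel vector of $D$ to a column of $S$ does not change the cost.

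**The GFP on 1-sparse vectors only:** Let $D$ have $d>n$ identical unit columns, with $x=e_1$ and $k=1$. Then $\alpha_\ell=\alpha_u=1$ and $c=\gamma_V$. For every $\lambda_e$, the pair $(L,e_2e_1^\top)$ is feasible and has the same cost as $(L,S)$.

**The GFP on sparse vectors in the column-wise case:** Let $D\in\mathbb R^{4\times5}$ have columns $(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5,\frac1{10},0)^\top$, and let $x=(1,\dots,1)^\top/\sqrt5$. The GFP holds on 2-sparse vectors with $\alpha_\ell=1/9$ and $\alpha_u=3$, which would give $\lambda_c^{\max}=1/3$. Take $\lambda_c=1/4$.

A pair in the oracle model has $\|L_0\|_*\ge1$. The first column of its $S_0$ sums to $\sqrt5$, and so has norm at least 1. Such a pair costs at least $5/4$, whereas $(M,0)$ costs $1+\sqrt5/10<5/4$.

## VI. Discussion

Both recovery theorems of [1] follow from (7). The least-squares fit never has to be computed. Its image is no longer than $\mathcal TH$, which gives $\lambda^{\max}$, and its residual satisfies (6), which gives $\lambda^{\min}$.

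The argument also quantifies recovery. Replacing $M$ by $M+E$ changes the cost of any coefficient matrix by at most $\|E\|_*$. A minimizer $S-H$ of the perturbed entry-wise program therefore satisfies

$$(\sigma-b)\|A\|_{\rm F}+\eta_e\|B\|_1\le\Delta(H)\le2\|E\|_*.$$

Like [1], we pass to the Frobenius norm in Lemma 3(a). It would be interesting to know whether a splitting that retains the nuclear norm can reach larger, well-spread supports.

## Appendix: Proofs of Intermediate Results

Put $W:=D^\top(I-P_U)D$. For all $X,Y\in\mathbb R^{d\times m}$,

$$\langle\mathcal TX,\mathcal TY\rangle=\langle X,\ WY-WYP_V\rangle. \tag{11}$$

### A. Proof Common to Both Cases

*Proof of Lemma 3.* (a) Let $Y=\mathcal TH/\|\mathcal TH\|_{\rm F}$, with $Y=0$ if $\mathcal TH=0$. The matrices $UV^\top$ and $Y$ have orthogonal column spaces and orthogonal row spaces, so $\|UV^\top+Y\|\le1$. Hence

$$\|L+DH\|_*\ge\langle UV^\top+Y,\ L+DH\rangle=\|L\|_*+\langle UV^\top,DH\rangle+\|\mathcal TH\|_{\rm F}.$$

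To this, add $\lambda$ times

$$N(S-H)=N(S-\mathcal P_{\mathcal S}H)+N(\mathcal P_{\mathcal S^\perp}H)\ge N(S)-N(\mathcal P_{\mathcal S}H)+N(\mathcal P_{\mathcal S^\perp}H).$$

(b) By the definition of $\mu$ and the GFP applied to each column,

$$\|\mathcal TA\|_{\rm F}^2=\|DA\|_{\rm F}^2-\|\mathcal P_{\mathcal L}(DA)\|_{\rm F}^2\ge(1-\mu^2)\,\alpha_\ell\|A\|_{\rm F}^2.$$

(c) Adding $A$ leaves $\mathcal P_{\mathcal S^\perp}H$ unchanged, and increases $N(\mathcal P_{\mathcal S}H)$ by at most $N(A)\le\sqrt s\,\|A\|_{\rm F}$. Since $UV^\top$ lies in $\mathcal L$ and has Frobenius norm $\sqrt r$,

$$|\langle UV^\top,DA\rangle|\le\sqrt r\,\|\mathcal P_{\mathcal L}(DA)\|_{\rm F}\le\mu\sqrt{r\alpha_u}\,\|A\|_{\rm F}.\qquad∎$$

### B. Proof for the Entry-wise Case

*Proof of Lemma 4.* We first bound the entries of $W$, as in [1]. By the Cauchy–Schwarz inequality, $|W_{ip}|\le\alpha_u$ for all $i,p$. For $i\ne p$, polarization and the GFP give

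$$|W_{ip}|\le\tfrac14\Big|\,\|D(e_i+e_p)\|^2-\|D(e_i-e_p)\|^2\Big|+\|P_UDe_i\|\,\|P_UDe_p\|\le\theta.$$

Fix $(i,j)\in\Omega$. Lemma 3(b) gives $W_{ii}\ge\|\mathcal T(e_ie_j^\top)\|_{\rm F}^2\ge\sigma^2$. By (11), equation (6) with $X=e_ie_j^\top$ reads

$$W_{ii}B_{ij}=-\sum_{p\ne i}W_{ip}B_{pj}+\sum_{p,q}W_{ip}B_{pq}(P_V)_{qj}.$$

Using (2), we obtain

$$\sigma^2|B_{ij}|\le\theta\,\|Be_j\|_1+\alpha_u\gamma_V\|B\|_1.$$

Sum this over $\Omega$, which has at most $K$ elements in each column and at most $s_e$ in total. ∎

### C. Proof for the Column-wise Case

*Proof of Lemma 5.* The matrices $B_1$ and $WB_2$ have disjoint column supports, so $\langle B_1,WB_2\rangle=0$. Lemma 3(b), equation (6) with $X=B_1$, and (11) give

$$\sigma^2\|B_1\|_{\rm F}^2\le\|\mathcal TB_1\|_{\rm F}^2=-\langle\mathcal TB_1,\mathcal TB_2\rangle=\sum_{j,q}(P_V)_{qj}\,\langle B_1e_j,\,WB_2e_q\rangle.$$

By (2) and $\|W\|\le\alpha_u\beta_U$, the right side is at most

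$$\alpha_u\beta_U\gamma_V\|B_1\|_{1,2}\|B_2\|_{1,2}\le aC_c\sqrt{s_c}\,\|B_1\|_{\rm F}\|B_2\|_{1,2}.$$

The claim is trivial if $B_1=0$, and otherwise follows on dividing by $\|B_1\|_{\rm F}$. ∎
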